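# Decentralized Control of Diffusions under Energy Budgets and Bounded Shared Information: The Worst-Case Sampling Loss Is of Order $1/\log n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much a team of controllers loses when it measures and updates its actions at only $n$ instants. Each agent observes its own state, the noises are additive and independent, and unbounded actions enter the drifts of all agents linearly. The drift is Lipschitz, the control cost is quadratic, and the state costs are locally Lipschitz with at most quadratic growth. Suppose that each agent has a pathwise energy budget, the initial states are bounded, and the initial information has total correlation at most $I\ge1$. We prove that, for two or more agents, the worst-case loss is of order exactly $\min\{1,I/\log n\}$. The lower bound comes from a team of two scalar agents with uncertain link gains. They hold $O(m)$ bits each and need exponentially many stages in $m$, because they use continuous time to settle who speaks first. Under energy budgets the loss is polynomially small whenever the information density has exponential tails. Without budgets, and with finite total correlation, the loss is at most a negative power of $\log n$, and the lower bound still holds.

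## 1. Introduction

This paper concerns the number of stages that a discrete-time model needs in order to represent a continuous-time stochastic team. We consider teams in which the action of one agent enters the measurements of the others, so that it serves both to control and to signal, as in Witsenhausen's problem [18]. Actions are limited by their energy rather than by their amplitude, as in linear-quadratic control.

For fully observed diffusions, the loss from piecewise constant policies is bounded by a power of the step size [11, 10]. For partially observed models, convergence of discrete-time schemes is proved in [12], and [5] bounds the Euler error within the class of piecewise constant policies. Continuous-time teams have been studied through Girsanov's transformation in [2], which is the counterpart of static reduction [19].

Our starting point is the work of Pradhan and Yüksel [15]. They propose to solve continuous-time teams by sampling them and applying the discrete-time theory. They consider compact action sets and give no rate. For Gaussian channels with feedback, the sampling theorems of [13, 8] concern the mutual information of a given encoder. We know of no earlier error bound for teams that signal with unbounded actions.

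We find that the number of stages needed is governed by the information that the agents share, and that the dependence is exponential. The mechanism is as follows. Suppose that each of two agents should listen before it transmits, and that neither knows which of them is upstream. In continuous time an agent can use a private label as a time of day, and correlated labels then put the two transmissions in the right order at no cost. With fewer than exponentially many stages, no rule for converting labels into stages keeps this order. A related exponential law holds for the compression of interactive protocols [1, 6]. There the exponent is the information that the protocol reveals. Here the information revealed stays bounded, and the exponent is the information held in advance.

**Contributions and Main Results.** All results concern the model (2.1) under Assumptions (A1)–(A3), which allow linear dynamics and quadratic costs.

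- (i) Under finite energy budgets, we bound the sampling loss by a tail of the information density at level proportional to $\log n$, plus a negative power of $n$ (Theorem 4.3). No regularity of policies or of the prior is assumed.
- (ii) We construct teams of two scalar agents with $O(m)$ bits of initial information that lose a fixed amount unless $n\ge\frac12e^{m/32}$ (Theorem 5.2). Convergence for a single team can be arbitrarily slow. Even without initial information, the number of stages needed can be exponential in the state dimension (Corollary 5.4).
- (iii) Our main result, Theorem 5.3, combines these. For at least two agents, finite budgets, bounded initial states and total correlation at most $I\ge1$, the worst-case loss is of order $\min\{1,I/\log n\}$.
- (iv) With no budget and finite total correlation, the loss is $O((\log n)^{-\gamma})$ for some $\gamma>0$ (Theorem 4.4). The lower bound in (iii) also holds in this case, but we do not determine the exact power.

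### Notation

- $\mathbf X=(X^1,\dots,X^N)$, and similarly for other tuples. Logarithms are natural.
- $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2([0,T])$, or to operator norms. The norm of $L^2$ of a probability space is $\|\cdot\|_2$.
- The *weak norm* of a process $u$ is $\|u\|_w=\sup\|\langle f,u\rangle\|_2$, where the supremum is over deterministic $f$ with $\|f\|\le1$.
- For a function $F$ on $\prod_j\Omega^j$, the *projective norm* $\|F\|_\pi$ is the infimum of the masses of positive measures $\nu$ such that $F(\omega)=\int\prod_jF^j(\theta,\omega^j)\,\nu(d\theta)$ with measurable $|F^j|\le1$. It is submultiplicative and dominates the supremum norm.

## 2. Decentralized Model with Energy Budgets

Let $\xi=(\xi^0,\xi^1,\dots,\xi^N)$ take values in a product of standard Borel spaces, with law $\mu$ and marginals $\mu^i$. Agent $i\ge1$ knows $\xi^i$, while $\xi^0$ is an unobserved parameter of the plant. States and actions take values in $\mathbb R^d$, and for $0\le t\le T$,
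$$
dX^i_t=\Big(b^i(\xi^0,\mathbf X_t)+B^iU^i_t+\sum_{j\ne i}G^{ij}(\xi^0)U^j_t\Big)dt+dW^i_t,\qquad i=1,\dots,N. \tag{2.1}
$$
The initial state $X^i_0$ is a function of $\xi^i$. The $W^i$ are standard Wiener processes, independent of each other and of $\xi$. We write $G$ for the block matrix $(G^{ij})$ with zero diagonal.

A *policy* assigns to each agent a process $U^i$, predictable for the canonical filtration of $(\xi^i,X^i)$, and a terminal decision $D^i=D^i(\xi^i,X^i)$ in a finite set $\mathbb D$. Its cost is
$$
J=\mathbb E\Big[\int_0^T\big(\tfrac12|\mathbf U_t|^2+c(\xi^0,\mathbf X_t)\big)dt+c_T(\xi^0,\mathbf X_T,\mathbf D)\Big].
$$
An unobserved state is represented by an agent whose action and decision have no effect. Thus (2.1) includes the control-affine, additive-noise versions of both decentralized models in [15, Section 4].

All data are measurable. We assume the following for some $\kappa\ge1$, uniformly in $\xi^0$ and $\mathbf D$.

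- **(A1)** *Dynamics:* $b$ is $\kappa$-Lipschitz in $x$, and $|b(\xi^0,0)|$, $\|B^i\|$, $\|G^{ij}\|$ are at most $\kappa$.
- **(A2)** *Costs:* each $g\in\{c,c_T\}$ satisfies $g\ge0$, $g(0)\le\kappa$ and $|g(x)-g(x')|\le\kappa(1+|x|+|x'|)|x-x'|$.
- **(A3)** *Initial state:* $\mathbb E\exp(|\mathbf X_0|^2/\kappa)\le3$.

Fix an *energy budget* $K\in[1,\infty]$. If $K<\infty$, a policy is admissible when $\|U^i\|^2\le K$ on every path, for every $i$. Then (2.1) has a weak solution, unique in law, by Girsanov's theorem. If $K=\infty$, we admit every policy that has a weak solution of finite cost. Let $V$ be the infimum of $J$ over admissible policies. We do not assume that it is attained.

Let $t_k=kT/n$. In an *$n$-stage policy*, $U^i$ is constant on $(t_{k-1},t_k]$ and is a function there of $\xi^i,X^i_{t_0},\dots,X^i_{t_{k-1}}$. The decision $D^i$ is a function of $\xi^i$ and all the samples of $X^i$. Let $V_n$ be the infimum of $J$ over admissible $n$-stage policies. Private randomization does not lower $V_n$, since the random seeds can be fixed. The *sampling loss* is $V_n-V\ge0$.

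Let $\rho$ be the density of the absolutely continuous part of $\mu$ with respect to $\mu^0\otimes\dots\otimes\mu^N$. The *information density* is $\iota=\log\rho(\xi)$, with $\iota=\infty$ on the singular part. The *total correlation* is $\mathcal I=\mathbb E\iota$. Put
$$
\varepsilon(s)=\mathbb E\big[(1+|\mathbf X_0|^2)\mathbf 1_{\{\iota>s\}}\big].
$$

Throughout, $C$ and $\gamma$ are positive constants that depend only on $N,d,T,\kappa,|\mathbb D|$ and may change from line to line. Since $\mathbb E\iota^-\le1$, Markov's inequality and (A3) give
$$
\mathbb P(\iota>s)\le(\mathcal I+1)/s,\qquad \varepsilon(s)\le C\,\mathbb P(\iota>s)^{1/2}. \tag{2.2}
$$

## 3. Measure Transformation and a Continuity Estimate

### 3.1. Localization and static reduction

Let $K<\infty$ and $\Xi=|\mathbf X_0|^2+\sup_t|\mathbf W_t|^2$. By Gronwall's inequality, under every admissible policy,
$$
\sup_t|\mathbf X_t|^2+(\text{realized cost})\le C(K+\Xi),\qquad \mathbb Ee^{\gamma\Xi}\le C. \tag{3.1}
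$$

Compose $b,c,c_T$ with the projection onto the cube $[-\sqrt M,\sqrt M]^{Nd}$, and let $J^M$ be the resulting cost. The new data satisfy (A1) and (A2), and the two models have the same law until $\mathbf X$ leaves the cube. By (3.1), there is a constant $C_0\ge1$ such that, for every admissible policy,
$$
|J-J^M|\le Ce^{-\gamma M}\qquad\text{if }M\ge C_0K. \tag{3.2}
$$
In the rest of this section and in the proof of Proposition 4.2 we use the localized data. Thus $|b|^2$, $c$ and $c_T$ are at most $CM$.

Fix an admissible policy. Let $Q^i$ be the law of $\omega^i=(\xi^i,X^i)$ when $\xi^i\sim\mu^i$ and
$$
dX^i_t=B^iU^i_t\,dt+dY^i_t,
$$
where $Y^i$ is a Wiener process. Write $\mathbb E_Q$ for expectation under $\mu^0\otimes Q^1\otimes\dots\otimes Q^N$. Let
$$
\mathcal E_t(\alpha)=\exp\Big(\int_0^t\alpha\cdot d\mathbf Y-\frac12\int_0^t\alpha\cdot\alpha\,dt'\Big),\qquad \mathcal E=\mathcal E_T.
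$$

Given $\xi$, the law of the controlled system has density $\mathcal E(b(\mathbf X)+G\mathbf U)$ with respect to this reference model. Let $\Phi\le CM$ be the realized cost, and put $\rho_s=\rho\mathbf 1_{\{\rho\le e^s\}}$. Splitting on the event $\{\iota>s\}$ and using (3.1), we obtain
$$
0\le J^M-\mathbb E_Q\big[\rho_s\,\mathcal E(b(\mathbf X)+G\mathbf U)\,\Phi\big]\le CK\varepsilon(s). \tag{3.3}
$$
The same holds for privately randomized policies.

If $\|\alpha\|^2$ and $\|\alpha'\|^2$ are at most $CM$ on every path, then each fixed moment of $\sup_t\mathcal E_t(\alpha)$ is at most $e^{CM}$. The inequality $|e^x-e^y|\le|x-y|(e^x+e^y)$ and the Itô isometry then give
$$
\mathbb E_Q|\mathcal E(\alpha)-\mathcal E(\alpha')|\le e^{CM}\big(\mathbb E_Q\|\alpha-\alpha'\|^2\big)^{1/2}. \tag{3.4}
$$

### 3.2. Continuity in the weak norm

We need to discard parts of a control that are small only in the weak norm, and (3.4) does not allow this. Indeed, square waves of increasing frequency converge to zero weakly, while their densities keep a fixed lognormal law. This example also shows that the $L^1$ continuity stated in [15, Lemma 2.5] is not available.

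The following lemma tests the densities only against products of functions of single agents. It assumes no bound on the amplitudes of the controls.

**Lemma 3.1.** *Consider a product of $N$ standard Borel filtered probability spaces $\Omega^i$. Suppose that $\Omega^i$ carries an initial variable $\xi^i$, a $d$-dimensional Wiener process $Y^i$, and predictable processes $u^i,\tilde u^i$. Let $\beta$ be predictable on the product, and let $G$ be a constant block matrix with zero diagonal and $\|G^{ij}\|\le\kappa$. Assume, for some $M\ge1$ and $\eta>0$, that*

- *$\|u^i\|^2\le M$ and $\|\tilde u^i\|^2\le M$ on every path;*
- *each coordinate of each $\beta_t$ has projective norm at most $\sqrt M$;*
- *$\|u^i-\tilde u^i\|_w\le\eta$.*

*Then for every $\Phi$,*
$$
\Big\|\mathbb E\big[\big(\mathcal E(\beta+Gu)-\mathcal E(\beta+G\tilde u)\big)\Phi\,\big|\,\xi^1,\dots,\xi^N\big]\Big\|_2\le e^{CM}\eta^{2^{-N-2}}\|\Phi\|_\pi .
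$$

**Proof.** See the Appendix. ◇

A Lipschitz function need not have finite projective norm. We remove that requirement by analytic continuation.

**Lemma 3.2.** *In the setting of Section 3.1, let $\tilde U^i$ be predictable functionals of $\omega^i$ with $\|\tilde U^i\|^2\le K$ and $\|U^i-\tilde U^i\|_w\le\eta$ under $Q^i$. Then*
$$
\Big|\mathbb E_Q\Big[\rho_s\big(\mathcal E(b(\mathbf X)+G\mathbf U)-\mathcal E(b(\mathbf X)+G\tilde{\mathbf U})\big)\Phi\Big]\Big|\le e^{s+CM}\eta^\gamma .
$$

**Proof.** We may fix $\xi^0$. Divide $[-\sqrt M,\sqrt M]$ into $2^l$ equal intervals, and let $\pi_l$ round each coordinate to the nearest midpoint. For $g\in\{b,c,c_T\}$ and complex $z$, set
$$
g_z=g\circ\pi_0+\sum_{l\ge1}z^l\,(g\circ\pi_l-g\circ\pi_{l-1}),
$$
so that $g_1=g$.

The $l$th difference is bounded by $C\sqrt M2^{-l}$ for $b$, and by $CM2^{-l}$ for the costs. As a function of the state, it is constant on each of $2^{lNd}$ product sets. Let $\Phi_z$ be the realized cost computed from $c_z$ and $(c_T)_z$. Then $|b_z|^2\le CM$ and $|\Phi_z|\le CM$ for $|z|\le3/2$. For $z\in[0,2^{-Nd}]$, the same bounds hold for the projective norms of $\Phi_z$ and of the coordinates of $b_z(\mathbf X_t)$.

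Let $f(z)$ be the expectation in the statement with $b_z,\Phi_z$ in place of $b,\Phi$. The integrand is almost surely holomorphic in $|z|<3/2$. Its $L^2$ norm is at most $e^{s+CM}$, because
$$
|\mathcal E(\alpha)|=\mathcal E(\operatorname{Re}\alpha)\,e^{\|\operatorname{Im}\alpha\|^2/2}.
$$
Hence $f$ is holomorphic and $|f|\le e^{s+CM}$ on this disc. On the segment $[0,2^{-Nd}]$, Lemma 3.1 and $\rho_s\le e^s$ give $|f|\le e^{s+CM}\eta^{2^{-N-2}}$.

By the two-constants theorem [16, Section 4.3], a holomorphic function bounded by $A$ on the disc and by $A\epsilon$ on the segment satisfies $|f(1)|\le A\epsilon^{\vartheta}$. Here $\vartheta>0$ is the harmonic measure of the segment in the slit disc, seen from $1$. This proves the lemma. ◇

## 4. Near Optimality of Sampled Policies

### 4.1. A causal filter with finitely many rounds

We now replace every control by one that uses finitely many waveforms in finitely many rounds and needs no more energy. The filter is the least-mean-squares recursion, and the inequalities in the proof are of the type used in [9].

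**Lemma 4.1.** *Let $\|U^i\|^2\le K$ on every path, and let $p\ge1$ be an integer. There exist*

- *a partition of $(0,T]$ into $r=2p^2$ intervals $I_k=(s_{k-1},s_k]$ of length at most $T/p^2$,*
- *subspaces $\mathcal V_k\subset L^2(I_k)$ of dimension at most $p+1$ that contain the constants,*
- *a linear operator $L$ on $L^2([0,T])$ with $\|L\|\le1$,*

*all deterministic, with the following properties. The function $(L\phi)|_{I_k}$ belongs to $\mathcal V_k$ and depends only on $\phi|_{[0,s_{k-1}]}$. With $L$ acting on each coordinate, $\|U^i-LU^i\|_w\le C\sqrt{K/p}$ for all $i$.*

**Proof.** Let $\Sigma$ be the sum of the operators $\mathbb E_Q[u\otimes u]$ over all coordinates $u$ of $\mathbf U$. Its trace is at most $NK$. Let $e_1,\dots,e_p$ be orthonormal eigenfunctions for its $p$ largest eigenvalues, and let $P$ be the projection onto their span. Then
$$
\|(\mathrm{Id}-P)\Sigma^{1/2}\|^2\le NK/p.
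$$

Choose the $I_k$ to have equal mass $p^{-2}$ for the measure $(T^{-1}+p^{-1}\sum_le_l^2)\,dt$. Let $\mathcal V_k$ be spanned by the restrictions of $1,e_1,\dots,e_p$ to $I_k$. The map $E_k:\mathbb R^p\to\mathcal V_k$ given by $E_kg=\sum_lg_le_l|_{I_k}$ satisfies $\|E_k\|^2\le1/p$. Define $L$ by $\zeta_1=0$ and
$$
(L\phi)|_{I_k}=E_k\zeta_k,\qquad w_k=(\phi-L\phi)|_{I_k},\qquad \zeta_{k+1}=\zeta_k+pE_k^*w_k .
$$
Then
$$
|\zeta_{k+1}|^2-|\zeta_k|^2\le p\big(2\langle E_k\zeta_k,w_k\rangle+\|w_k\|^2\big)=p\int_{I_k}\big(\phi^2-(L\phi)^2\big)dt .
$$
Summing over $k$ gives $\|L\|\le1$.

If $\phi=\sum_lg_le_l$, then $w_k=E_k(g-\zeta_k)$, and so
$$
|g-\zeta_{k+1}|^2\le|g-\zeta_k|^2-p\|w_k\|^2.
$$
Summing gives $\|(\mathrm{Id}-L)P\|^2\le1/p$. Therefore $\|(\mathrm{Id}-L)\Sigma^{1/2}\|\le3\sqrt{NK/p}$. This operator norm bounds the weak norm of each coordinate of $U^i-LU^i$. ◇

### 4.2. Finite budgets

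**Proposition 4.2.** *Suppose that (A1)–(A3) hold and $K<\infty$. For all $M\ge C_0K$, $s\ge0$ and $n\ge1$,*
$$
V_n-V\le Ce^{-\gamma M}+CK\varepsilon(s)+e^{s+CM}n^{-\gamma}.
$$

**Proof.** The zero control gives $V_n\le C$, so we may assume $n\ge4$. Fix an admissible policy $(\mathbf U,\mathbf D)$ and apply Lemma 4.1 with $p=\lfloor(n/4)^{1/7}\rfloor$.

**Step 1: Placing the rounds on the grid.** Some $I_k$ may be much shorter than a stage. Put
$$
\hat s_k=\frac Tn\Big(k(p+1)+\big\lfloor(n-r(p+1))s_k/T\big\rfloor\Big).
$$
The intervals $\hat I_k=(\hat s_{k-1},\hat s_k]$ partition $(0,T]$, each contains at least $p+1$ stages, and $|\hat s_k-s_k|\le Cp^{-4}$. The lengths $\ell_k$ of $I_k$ and $\hat\ell_k$ of $\hat I_k$ therefore satisfy
$$
\hat\ell_k\le Cp^{-2},\qquad \sum_k\big(\hat\ell_k^{1/2}-\ell_k^{1/2}\big)^2\le\sum_k|\hat\ell_k-\ell_k|\le Cp^{-2}. \tag{4.1}
$$
Choose a linear isometry $O_k$ from $\mathcal V_k$ into the functions on $\hat I_k$ that are constant on stages, such that $O_k\ell_k^{-1/2}=\hat\ell_k^{-1/2}$. Let $O$ be the direct sum of the $O_k$.

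**Step 2: The sampled policy.** Hats denote the variables of the sampled system. Agent $i$ maintains a simulated path $X^i$, on which it evaluates $U^i$, $Y^i$ and $D^i$. At time $\hat s_{k-1}$ this path has been generated up to $s_{k-1}$. On $\hat I_k$ the agent applies
$$
\hat U^i=O_k\big((LU^i)|_{I_k}\big).
$$

Put $\hat Y^i_t=\hat X^i_t-X^i_0-B^i\int_0^t\hat U^i$. At time $\hat s_k$ the agent computes $\int O_kf\,d\hat Y^i$ for $f\in\mathcal V_k$ from its samples. It then draws $X^i|_{I_k}$ from its conditional law under $Q^i$, given $\xi^i$, the earlier simulated path, and
$$
\int_{I_k}f\,dY^i=\int_{\hat I_k}O_kf\,d\hat Y^i\qquad(f\in\mathcal V_k). \tag{4.2}
$$
Its terminal decision is $D^i(\xi^i,X^i)$.

This is a randomized $n$-stage policy. It is admissible because $\|\hat U^i\|=\|LU^i\|\le\|U^i\|$. Under its reference measure, $\hat Y^i$ is a Wiener process. For an orthonormal basis of $\mathcal V_k$, the right sides of (4.2) are then independent standard Gaussian vectors, independent of the past. The left sides have the same property under $Q^i$. By induction on $k$, the simulated pair $(\xi^i,X^i)$ has law $Q^i$. We keep the notation $\mathbb E_Q$ for this coupling, and write $\hat{\mathcal E}$ for exponentials driven by $\hat{\mathbf Y}$.

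**Step 3: Comparison of states.** By (4.2), the increments of $Y^i$ and $\hat Y^i$ over round $k$ are $\ell_k^{1/2}g_k$ and $\hat\ell_k^{1/2}g_k$, with the same independent standard Gaussian vectors $g_k$. Likewise, the integrals of $LU^i$ and $\hat U^i$ over round $k$ are $\ell_k^{1/2}a_k$ and $\hat\ell_k^{1/2}a_k$, where $\sum_k|a_k|^2\le K$. Lemma 4.1 gives
$$
\Big\|\int_0^{s_k}(U^i-LU^i)\,dt\Big\|_2\le C\sqrt{K/p}.
$$
With (4.1), it follows that $\|\hat{\mathbf X}_{\hat s_k}-\mathbf X_{s_k}\|_2\le C\sqrt{K/p}$. Within a round, the increments of both state processes have $L^2$ norm at most $C\sqrt K/p$.

Comparing both running costs with their Riemann sums, and using $\|\hat U^i\|\le\|U^i\|$, we obtain
$$
\|(\hat\Phi-\Phi)^+\|_2\le e^{CM}p^{-1/2}. \tag{4.3}
$$
Let $\bar b$ equal $b(\mathbf X_{s_{k-1}})$ on $I_k$. Then $O\bar b=(\ell_k/\hat\ell_k)^{1/2}b(\mathbf X_{s_{k-1}})$ on $\hat I_k$, and the same estimates give
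$$
\mathbb E_Q\|b(\mathbf X)-\bar b\|^2+\mathbb E_Q\|b(\hat{\mathbf X})-O\bar b\|^2\le CM/p. \tag{4.4}
$$

**Step 4: Comparison of densities.** On $I_k$, each coordinate of $\bar b+GL\mathbf U$ is an element of $\mathcal V_k$ that is determined at the start of the round. Thus (4.2) and the isometry give the exact identity
$$
\mathcal E(\bar b+GL\mathbf U)=\hat{\mathcal E}(O\bar b+G\hat{\mathbf U}).
$$
Apply (3.4) to each side in its own filtration, and use (4.3) and (4.4). Then apply Lemma 3.2 with $\tilde U^i=LU^i$. This gives
$$
\begin{aligned}
\mathbb E_Q\big[\rho_s\hat{\mathcal E}(b(\hat{\mathbf X})+G\hat{\mathbf U})\hat\Phi\big]
&\le\mathbb E_Q\big[\rho_s\mathcal E(b(\mathbf X)+GL\mathbf U)\Phi\big]+e^{s+CM}p^{-1/2}\\
&\le\mathbb E_Q\big[\rho_s\mathcal E(b(\mathbf X)+G\mathbf U)\Phi\big]+e^{s+CM}p^{-\gamma}.
\end{aligned}
$$
Finally, use (3.2) and (3.3) for both policies, fix the random seeds, and take the infimum over $(\mathbf U,\mathbf D)$. ◇

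**Theorem 4.3.** *Suppose that (A1)–(A3) hold and $K<\infty$. There is a constant $C_K$, depending only on $K,N,d,T,\kappa,|\mathbb D|$, for which the following hold.*

- *(i) For all $n$, $\;V_n-V\le C_K\big(\varepsilon(\gamma\log n)+n^{-\gamma}\big)$.*
- *(ii) If $\mathbb P(\iota>s)$ decays exponentially in $s$, then $V_n-V$ is bounded by a negative power of $n$. This holds if the $\xi^i$ are independent, or if $\xi$ is a nondegenerate Gaussian vector.*
- *(iii) If each of $\xi^0,\dots,\xi^N$ takes at most $2^m$ values, then $V_n-V\le C_K2^mn^{-\gamma}$.*

**Proof.** For (i), take $s=\gamma'\log n$ and $M=C_0K+s$ in Proposition 4.2, with $\gamma'$ small. Part (ii) follows from (i) and (2.2). In the Gaussian case $\iota$ is a quadratic polynomial in $\xi$, so it has exponential tails. For (iii), we have $\rho(\xi)\le\prod_i\mu^i(\{\xi^i\})^{-1}$. Hence $\mathbb P(\iota>s)\le(N+1)2^me^{-s/(N+1)}$, and (i) and (2.2) apply. ◇

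### 4.3. Quadratic cost without a budget

Imposing a budget requires some care. When one agent falls silent, the others may respond by spending more.

**Theorem 4.4.** *Suppose that (A1)–(A3) hold, $K=\infty$ and $\mathcal I<\infty$. Then for $n\ge2$,*
$$
V_n-V\le C(1+\mathcal I)^{1/2}(\log n)^{-\gamma}.
$$

**Proof.** We indicate the budget by a superscript. Take a policy with $J\le V^\infty+1\le C$. Let $H=\max_i\|U^i\|^2$ and $g(k)=\mathbb E(H-k)^+$. Then $g\le C$, and $-g'(k)=\mathbb P(H>k)$ for almost every $k$.

For $k\ge1$, let $J_k$ be the cost when each agent switches off its control once it has spent energy $k$. By Girsanov's theorem, the old and new systems have the same law up to the first time that the old policy spends more than $k$ for some agent. If this never happens, the realized costs agree. If it does, the old cost is at least $H/2$, and the new cost is at most $C(k+\Xi)$ by (3.1). Every event $A$ satisfies $\mathbb E[\Xi\mathbf 1_A]\le k\,\mathbb P(A)+Ce^{-\gamma k}$. Therefore, for a constant $C_1$ and almost every $k\ge1$,
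$$
J_k-J\le\tfrac12\big(-C_1kg'(k)-g(k)\big)+Ce^{-\gamma k}.
$$

Let $K'\ge2$, and let $\epsilon$ be the essential infimum of $-C_1kg'(k)-g(k)$ on $[\sqrt{K'},K']$. If $\epsilon>0$, then $(g(k)+\epsilon)k^{1/C_1}$ is nonincreasing on this interval. Hence $\epsilon\le(C+\epsilon)(K')^{-1/(2C_1)}$. In either case we conclude that
$$
V^{K'}\le V^\infty+C(K')^{-\gamma}.
$$

For large $n$, apply Proposition 4.2 with budget $K'=(\log n)^{1/4}$ and $M=s=\gamma'\log n$, where $\gamma'$ is small. By (2.2),
$$
V_n^{K'}-V^{K'}\le C(1+\mathcal I)^{1/2}(\log n)^{-1/4}.
$$
Since $V^\infty_n\le V_n^{K'}$, the result follows. For bounded $n$ it follows from $V^\infty_n\le C$. ◇

## 5. Lower Bounds and the Worst-Case Rate

### 5.1. Labels whose order cannot be compressed

Fix integers $q\ge2$ and $m\ge1$. A *label* is a word in $\{0,\dots,q-1\}^m$, and labels are ordered lexicographically. Define a Markov step on labels as follows. Choose a position $l$ uniformly, keep the digits before $l$, add $1$ modulo $q$ to digit $l$, and draw the later digits afresh.

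The uniform law is stationary for this step. Let $(x,y,z)$ be three consecutive states of the stationary chain. Then $\mathbb P(x<y)=1-1/q$. Pairs with a random common prefix, and the chain rule argument below, are familiar from lower bounds for comparing two integers; see [17].

**Lemma 5.1.** *If a real function $f$ of pairs of labels takes fewer than $e^{m/32}$ values, then*
$$
\mathbb P\big(f(x,y)\ge f(y,z)\big)>1/64.
$$

**Proof.** Suppose that the probability is at most $1/64$. Let $g(y)$ be the least value of $f$ such that $\mathbb P(f(x,y)>g(y)\mid y)\le1/8$. Then $\mathbb P(f(x,y)\ge g(y)\mid y)\ge1/8$.

Given $y$, the labels $x$ and $z$ are independent. Hence $\mathbb P(f(y,z)\le g(y))\le1/8$. By stationarity, $\mathbb P(f(x,y)\le g(x))\le1/8$. Thus $g(x)<f(x,y)\le g(y)$ with probability at least $3/4$.

For a word $w$, let $\nu_w$ be the law of $g$ at a uniform label with prefix $w$. Condition on the position $l$ used in the step from $x$ to $y$, on the common prefix $w$, and on the digit $j=x_l$. Then $g(x)$ and $g(y)$ are independent, with laws $\nu_{wj}$ and $\nu_{w(j+1)}$. Two independent samples from $\nu_w$ are in strictly increasing order with probability at most $1/2$. It follows that
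$$
\mathbb E\,d_{TV}(\nu_{wj},\nu_w)\ge1/8.
$$
By the inequalities of Pinsker and Jensen, the mean relative entropy of $\nu_{wj}$ with respect to $\nu_w$ is at least $1/32$. By the chain rule, this mean is the entropy of $g(x)$ divided by $m$. So $g$ takes at least $e^{m/32}$ values, which is a contradiction. ◇

### 5.2. Two agents who do not know which of them is the sender

We define a team $\mathsf T_m$ with $N=2$, $d=1$, $\mathbf X_0=0$ and $\mathbb D=\{-1,1\}$. The parameter $\xi^0=(F,\sigma)$ is uniform on $\{1,2\}\times\{-1,1\}$ and independent of $(x,y,z)$. Agent $F$ is first, and agent $S=3-F$ is second. They know
$$
\xi^F=(x,y),\qquad \xi^S=(y,z).
$$
These pairs have the same law, so neither agent learns its role from its labels. For a parameter $\lambda\in(0,1/4]$, the dynamics and costs are
$$
dX^F_t=dW^F_t,\qquad dX^S_t=\sigma U^F_t\,dt+dW^S_t,\qquad c=0,\qquad c_T=\lambda(1-\sigma D^1D^2).
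$$
Assumptions (A1)–(A3) hold with $\kappa=1$.

**Theorem 5.2.** *There are absolute constants $q$, $\lambda$ and $\delta>0$ such that, for every $m$ and every $K\in[1,\infty]$, the team $\mathsf T_m$ satisfies*
$$
V_n-V\ge\delta\qquad\text{whenever }2n<e^{m/32}.
$$

**Proof.** Let $a=\sqrt{2/\pi}$.

**Step 1: A continuous-time policy.** Assign to the labels consecutive intervals of length $Tq^{-m}$, in lexicographic order. Let $e_x$ be the indicator of the interval of $x$, normalized in $L^2$.

An agent holding the pair $(x,y)$ decides $D=\operatorname{sgn}\int e_x\,dX$. It applies $U=\frac12\lambda aDe_y$ if $x<y$, and $U=0$ otherwise. This policy is causal, and the total control cost is at most $\lambda^2a^2/4$.

Suppose that the first agent has $x<y$. Then $\sigma D^FD^S$ has the law of $\operatorname{sgn}(Z+\lambda a/2)$, where $Z$ is standard Gaussian. Its mean is $\lambda a^2/2+O(\lambda^3)$. Hence
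$$
V\le\lambda-\tfrac14\lambda^2a^2+\lambda^2/q+O(\lambda^4). \tag{5.1}
$$

**Step 2: Expansion of the cost of a sampled policy.** Consider an $n$-stage policy with $J\le\lambda$. This is no restriction, because the zero control has cost $\lambda$.

For fixed $\xi^i$, a Wiener process $W$ and deterministic $v\in L^2$, put
$$
\phi^i(v)=\mathbb E\,D^i\Big(\xi^i,W+\int_0^\cdot v\Big),\qquad
\langle r^i,v\rangle=\mathbb E\Big[D^i(\xi^i,W)\int v\,dW\Big].
$$
The function $r^i=r^i(\xi^i)$ is the waveform to which agent $i$ listens. It satisfies $\|r^i\|\le\mathbb E|Z|=a$. Along a line through the origin, $\phi^i$ is the Gaussian convolution of a function bounded by $1$. Its second derivative in a unit direction is therefore at most $\mathbb E|Z^2-1|\le2$ in absolute value. Thus
$$
|\phi^i(v)-\phi^i(0)-\langle r^i,v\rangle|\le\|v\|^2.
$$

Condition on $(\xi,X^F)$, and then average over $\sigma$. This gives
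$$
\big|\mathbb E[\sigma D^FD^S]-\mathbb E[D^F\langle r^S,U^F\rangle]\big|\le\mathbb E\|U^F\|^2. \tag{5.2}
$$
Since $J\le\lambda\le1/4$, it follows that $\mathbb E\|U^F\|^2\le16\lambda^2$.

The laws of $(S,\xi^S,X^S)$ and $(F,\xi^F,X^F)$ differ in total variation by at most $\mathbb E\|U^F\|\le4\lambda$. Therefore
$$
\mathbb E\|U^S\|^2\ge\mathbb E\min\{\|U^F\|^2,4\lambda^2\}-16\lambda^3. \tag{5.3}
$$

Put $v=2D^FU^F/\lambda$. We claim that
$$
\tfrac12\|U^F\|^2+\tfrac12\min\{\|U^F\|^2,4\lambda^2\}-\lambda D^F\langle r^S,U^F\rangle
\ge\tfrac14\lambda^2\big(\min\{\|v-r^S\|^2,1\}-\|r^S\|^2\big).
$$
If $\|U^F\|\le2\lambda$, this follows by completing the square. Otherwise the left side is at least $2\lambda^2$. Combining the claim with (5.2) and (5.3), we obtain
$$
J\ge\lambda-\tfrac14\lambda^2a^2+\tfrac14\lambda^2\Delta-24\lambda^3, \tag{5.4}
$$
where
$$
\Delta=\mathbb E\min\{\|v-r^S\|^2,1\}+\mathbb E\big[a^2-\|r^S\|^2\big].
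$$

**Step 3: If $\Delta$ is small, the first agent listens before the second.** Let $f_i(\xi^i)$ be the least $k$ with $\|r^i\mathbf 1_{[0,t_k]}\|\ge1/2$, and let it be $n$ if there is no such $k$. Call $(F,x,y,z)$ *good* if $\|r^F\|\ge3/4$, $\|r^S\|\ge3/4$, and
$$
\mathbb P\big(\|v-r^S\|>\tfrac1{100}\,\big|\,F,x,y,z\big)\le\tfrac1{100}.
$$
The waveforms $r^F$ and $r^S$ have the same law, and $a>3/4$. By Markov's inequality, the tuple is good with probability at least $1-A\Delta$, where $A$ is an absolute constant.

Fix a good tuple. Let $k=f_S(\xi^S)$ and $w=r^S\mathbf 1_{[0,t_k]}$. With conditional probability at least $0.99$ we have $\langle v,w\rangle>0$. In that case $D^F$ equals $D'=\operatorname{sgn}\langle U^F,w\rangle$. Since the policy has $n$ stages, $D'$ is determined by $W^F$ up to time $t_{k-1}$. For every $\psi$ supported in $(t_{k-1},T]$ we therefore have
$$
\langle r^F,\psi\rangle=\mathbb E\Big[(D^F-D')\int\psi\,dW^F\,\Big|\,F,x,y,z\Big]\le\tfrac15\|\psi\|.
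$$
Thus $\|r^F\mathbf 1_{[0,t_{k-1}]}\|\ge\frac34-\frac15>\frac12$. This shows that $f_F(x,y)<f_S(y,z)$.

**Step 4: Conclusion.** The function $f=f_1+f_2$ takes at most $2n$ values. Applying Step 3 to both values of $F$ gives
$$
\mathbb P\big(f(x,y)\ge f(y,z)\big)\le2A\Delta.
$$
By Lemma 5.1, $\Delta\ge1/(128A)$. Now (5.1) and (5.4) yield
$$
V_n-V\ge\lambda^2\Big(\frac1{512A}-\frac1q-O(\lambda)\Big).
$$
It remains to choose $q$ large and $\lambda$ small. ◇

**Remark 5.1.** The proof uses only that the control on $(t_{k-1},t_k]$ is determined at time $t_{k-1}$. The bound therefore holds for every deterministic grid with $n$ intervals. It also holds with arbitrary waveforms within stages and with the path-valued measurements of [15, Section 5].

### 5.3. The worst-case rate

Fix $N\ge2$, $d\ge1$, $T>0$, $\kappa\ge1$ and $|\mathbb D|\ge2$. Let $\mathfrak T(I)$ be the class of teams that satisfy (A1), (A2), $|\mathbf X_0|^2\le\kappa$ and $\mathcal I\le I$. These teams also satisfy (A3).

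**Theorem 5.3.** *Let $1\le K<\infty$. For all $I\ge1$ and $n\ge2$,*
$$
\gamma\min\Big\{1,\frac I{\log n}\Big\}\;\le\;\sup_{\mathfrak T(I)}\,(V_n-V)\;\le\;C_K\min\Big\{1,\frac I{\log n}\Big\}.
$$
*The lower bound also holds for $K=\infty$.*

**Proof.** On $\mathfrak T(I)$, (2.2) gives $\varepsilon(s)\le(1+\kappa)(I+1)/s$. The upper bound follows from Theorem 4.3(i) and $V_n\le C$.

For the lower bound, draw an integer $\mathsf m\ge0$, reveal it to both agents, and run $\mathsf T_{\mathsf m}$. Here $\mathsf T_0$ is the team with empty labels. Both $V$ and $V_n$ are averages over $\mathsf m$, so Theorem 5.2 gives
$$
V_n-V\ge\delta\,\mathbb P\big(\mathsf m>32\log(2n)\big). \tag{5.5}
$$

The total correlation of $\mathsf T_m$ is at most the sum of the entropies of $\xi^1$ and $\xi^2$, hence at most $4m\log q$. The total correlation of the mixture is the average of those of the $\mathsf T_m$, plus the entropy of $\mathsf m$.

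Let $m=\lfloor32\log(2n)\rfloor+1$. Let $\mathsf m=m$ with probability $\min\{1,I/(16m\log q)\}$, and $\mathsf m=0$ otherwise. Then $\mathcal I\le I/4+\log2\le I$, and (5.5) gives the claim.

For larger $N$, $d$ or $\mathbb D$, add idle agents and coordinates, and treat the additional decisions as $+1$. These additions provide only private randomization. ◇

**Corollary 5.4.** *Let $K\in[1,\infty]$ and $T=1$.*

- *(i) For every sequence $\epsilon_n\to0$, there is a team of two scalar agents, satisfying (A1)–(A3) with $\kappa=1$, such that $\xi$ takes countably many values and $V_n-V\ge\epsilon_n$ for all large $n$.*
- *(ii) For every $m\ge2$, there is a team of two agents with no initial information, with $d=O(m)$ and $\kappa=O(\sqrt{m\log m})$, such that $V_n-V\ge\delta/2$ whenever $2n<e^{m/32}$.*

**Proof.** For (i), give $\mathsf m$ a sufficiently heavy tail in (5.5).

For (ii), make the labels of $\mathsf T_m$ part of $\xi^0$. Give each agent $O(m)$ further state coordinates whose constant drifts $\pm A'\sqrt{\log m}$ spell its pair of labels in binary. An agent that knows its labels can simulate these coordinates, so $V_n$ is at least its value for $\mathsf T_m$.

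In continuous time, each agent decodes its labels by time $1/2$ and then runs the policy of Step 1 on $[1/2,1]$. If the absolute constant $A'$ is large, decoding errors add at most $\delta/2$ to the bound (5.1). ◇

## 6. Conclusion

For the teams considered here, under finite energy budgets and with bounded initial states, the worst-case sampling loss is of order $\min\{1,I/\log n\}$. Thus the number of stages needed for a small accuracy $\epsilon$ is $\exp(\Theta(I/\epsilon))$ in the worst case. Without budgets, we have placed the worst-case loss between two negative powers of $\log n$, and the exact power remains open. The upper bounds do not cover state-dependent control gains, correlated noises, or sensors shared by several agents. The lower bound uses uncertain link gains, and we do not know whether it persists when $G$ is known.

## 7. Appendix

**Proof of Lemma 3.1.** We may assume $\eta\le1$. We use a norm of Gowers type [7] built on a cube. The configuration is the one used for weak quasirandomness of hypergraphs in [3]; see [4] for the reflection argument. The new point is that this norm can be propagated by Itô's formula, with the energy as a discount rate.

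**Step 1: The cube norm.** Attach an independent copy of $\omega^i$ to each edge of direction $i$ in the cube $\{0,1\}^N$. For a vertex $v$, let $\omega_v$ consist of the $N$ copies on the edges at $v$, and write $F_v=F(\omega_v)$. Let $\mathcal G_i$ be generated by the copies of $\omega^i$.

Given $\mathcal G_i$, the variables of the faces $\{v_i=0\}$ and $\{v_i=1\}$ are independent and identically distributed. So for $F$ with finite moments, $\mathbb E[\prod_vF_v\mid\mathcal G_i]$ is a square. Define
$$
\|F\|_\Box=\Big(\mathbb E\prod_vF_v\Big)^{2^{-N}}.
$$

For a family $(F^v)$, condition on $\mathcal G_i$ and apply the Cauchy–Schwarz inequality. This bounds $|\mathbb E\prod_vF^v_v|$ by the geometric mean of two expressions of the same form. In each of them, the functions on one face are reflected onto the other. Doing this for $i=1,\dots,N$ gives
$$
\Big|\mathbb E\prod_vF^v_v\Big|\le\prod_v\|F^v\|_\Box.
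$$

Each copy occurs at exactly two vertices. Hence multiplication by a $\{-1,1\}$-valued function of a single $\omega^j$ preserves $\|\cdot\|_\Box$. A function $\phi$ with $|\phi|\le1$ is an average of such functions, since $\phi=\frac12\int_{-1}^1\operatorname{sgn}(\phi-\theta)\,d\theta$. By multilinearity,
$$
\Big|\mathbb E\prod_v(\phi^vF^v)_v\Big|\le\prod_v\|\phi^v\|_\pi\|F^v\|_\Box . \tag{7.1}
$$
Taking the constant function $1$ at all but one vertex gives $|\mathbb E[\phi F]|\le\|\phi\|_\pi\|F\|_\Box$.

**Step 2: Itô's formula.** Put
$$
\alpha=\beta+Gu,\qquad \tilde\alpha=\beta+G\tilde u,\qquad h=\alpha-\tilde\alpha,\qquad Z_t=\mathcal E_t(\alpha),\qquad \tilde Z_t=\mathcal E_t(\tilde\alpha).
$$
With $\Lambda=N^2(d+\kappa^2)$, define
$$
\chi_t=\exp\Big(-\Lambda\int_0^t(|u|^2+M)\,dt'\Big),\qquad F_t=\chi_t(Z_t-\tilde Z_t),\qquad \Pi_t=\prod_v(F_t)_v .
$$
Then $F_0=0$ and
$$
dF=(F\alpha+\chi\tilde Zh)\cdot d\mathbf Y-\Lambda(|u|^2+M)F\,dt .
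$$
Two distinct vertices share a Wiener process only when they are the ends of an edge. For an edge of direction $i$, the shared process is a copy of $Y^i$. All moments of the suprema are finite, so Itô's formula gives
$$
\mathbb E\Pi_T=\int_0^T\mathbb E\Big[\Pi_t\Big(\sum_{vv'}\alpha^i_v\cdot\alpha^i_{v'}-\Lambda\sum_v(|u_v|^2+M)\Big)\Big]dt+\mathcal R. \tag{7.2}
$$
The first sum is over edges $vv'$, and $i$ denotes the direction of the edge. The remainder $\mathcal R$ is a signed sum of at most $C$ terms
$$
\mathbb E\int_0^T\Gamma_t\,h^i_v\cdot f^i_{v'}\,dt. \tag{7.3}
$$
Here $vv'$ is an edge of direction $i$, and $f\in\{\alpha,\tilde\alpha\}$. The process $\Gamma$ is a product, over all vertices $w$, of either $(\chi Z)_w$ or $(\chi\tilde Z)_w$.

**Step 3: The first term of (7.2) is nonpositive.** Fix an edge $vv'$ of direction $i$ and a time $t$. For almost every $t$ the expectations below converge absolutely, because the energies are bounded.

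Conditioning on $\mathcal G_i$ shows that the form $\mathcal Q(f,g)=\mathbb E[\Pi_tf_v\cdot g_{v'}]$ is symmetric and positive semidefinite. Hence
$$
\mathcal Q(\alpha^i,\alpha^i)\le N\Big(\mathcal Q(\beta^i,\beta^i)+\sum_{j\ne i}\mathcal Q(G^{ij}u^j,G^{ij}u^j)\Big).
$$
By (7.1), $\mathcal Q(\beta^i,\beta^i)\le dM\,\mathbb E\Pi_t$.

The variables $u^j_v$ and $u^j_{v'}$ are $\mathcal G_j$-measurable, and $\mathbb E[\Pi_t\mid\mathcal G_j]\ge0$. We may therefore use a pointwise inequality under the expectation:
$$
\mathcal Q(G^{ij}u^j,G^{ij}u^j)\le\tfrac12\kappa^2\,\mathbb E\big[\Pi_t(|u^j_v|^2+|u^j_{v'}|^2)\big].
$$
For the same reason, each $\mathbb E[\Pi_t|u^j_v|^2]$ is nonnegative. Every vertex lies on $N$ edges, so the claim follows from the choice of $\Lambda$.

**Step 4: The remainder is small.** In (7.3), put $R_t=\int_0^th^i_v\cdot f^i_{v'}\,dt'$, and condition on $\omega_{v'}$. Then $f^i_{v'}$ is a fixed function of norm at most $C\sqrt M$. Since $G^{ii}=0$, the process $h^i_v$ is independent of $\omega_{v'}$. Its weak norm is at most $C\eta$.

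Divide $[0,T]$ into $k=\lceil1/\eta\rceil$ intervals on which $|f^i_{v'}|^2$ has equal integrals. The increment of $R$ over each interval has conditional $L^2$ norm at most $C\eta\sqrt{M/k}$. Within an interval, $R$ oscillates by at most $CM/\sqrt k$. Consequently
$$
\big\|\sup_t|R_t|\big\|_2\le C\eta\sqrt{Mk}+CM/\sqrt k\le CM\eta^{1/2}.
$$

By Itô's formula, $d\Gamma=\Gamma\,dA+d(\text{martingale})$, where $A$ has total variation at most $CM$. Also $\|\sup_t\Gamma_t\|_2\le e^{CM}$. Integration by parts now gives
$$
\Big|\mathbb E\int_0^T\Gamma\,dR\Big|=\Big|\mathbb E\Big[\Gamma_TR_T-\int_0^TR\,\Gamma\,dA\Big]\Big|\le e^{CM}\eta^{1/2}.
$$

Thus $\|F_T\|_\Box^{2^N}=\mathbb E\Pi_T\le e^{CM}\eta^{1/2}$. The variable $\chi_T^{-1}$ is a product of functions of single agents, so $\|\chi_T^{-1}\|_\pi\le e^{CM}$. By (7.1),
$$
\big|\mathbb E[(Z_T-\tilde Z_T)\Phi]\big|\le e^{CM}\eta^{2^{-N-1}}\|\Phi\|_\pi . \tag{7.4}
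$$

**Step 5: Conditioning on the initial information.** Give each agent a second copy of its variables, conditionally independent of the first given $\xi^i$. Mark the second copies with primes. The square of the norm in the statement equals
$$
\mathbb E\big[(Z_TZ'_T-\tilde Z_TZ'_T)\Phi\Phi'\big]-\mathbb E\big[(Z_T\tilde Z'_T-\tilde Z_T\tilde Z'_T)\Phi\Phi'\big].
$$
The doubled agents are still independent, and $(Y^i,Y'^i)$ is a $2d$-dimensional Wiener process. Each product of two densities above is the density of a doubled system. These systems satisfy the hypotheses with $2d$ and $2M$ in place of $d$ and $M$. Moreover $\|\Phi\Phi'\|_\pi\le\|\Phi\|_\pi^2$. Applying (7.4) to both terms and taking square roots completes the proof. ◇
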